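\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\Pol}{\mathbb{P}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dx}{\,\mathrm{d}x}
\DeclareMathOperator{\rank}{rank}

\title{On the semi-separability rank of differentiation matrices of W-functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Orthonormal polynomials, multiplied by the square root of their weight $w$, are used as bases in spectral methods. Iserles has proved that their differentiation matrix is semi-separable of rank~2 for the Jacobi weight. We determine the rank for every absolutely continuous weight on the line such that $w$ and $w'$ have finite absolute moments: it is the degree of $w'/w$ if this function is rational, and is infinite otherwise. This confirms a conjecture of Iserles on separable weights and answers his question about the Askey scheme. Given enough regularity, we also find the exact rank for every higher derivative. Finally, for weights that are positive and $\mathrm{C}^1$ inside a compact interval, with $w'^2/w$ integrable, we show that the numerical rank is governed by the best rational approximation of $w'/w$.
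\end{abstract}

\tableofcontents

\section{Introduction}

The cost of a spectral method depends on the structure of the matrix that stands for the derivative. We ask which weights give this matrix a low-rank structure, and answer the question by means of rational functions.

\subsection{Spectral methods and W-functions}

Expanding the solution of a time-dependent partial differential equation in an orthonormal system $\{\varphi_n\}_{n\in\mathbb{Z}_+}$ replaces $\partial/\partial x$ by the \emph{differentiation matrix} $\DD$, where $\DD_{m,n}=\int\varphi_m'\varphi_n\dx$. Stability and conservation of the $\mathrm{L}_2$ norm are easiest to secure when $\DD$ is skew-symmetric, and the following construction of Iserles (2023) has this property.

Throughout the paper a \emph{weight} is a nonnegative, locally absolutely continuous function $w\not\equiv0$ on $\mathbb{R}$ such that
\[
 \int|x|^n(w+|w'|)\dx<\infty,\qquad n\in\mathbb{Z}_+.
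\]
A weight on an interval is extended by zero, so it must vanish at finite endpoints. Let $\Omega=\{x:w(x)>0\}$ and let $p_n$ be the orthonormal polynomials of $w$. The \emph{W-functions} are $\varphi_n=\sqrt{w}\,p_n$, and their differentiation matrix is $\DD_{m,n}=\int_\Omega(\frac12w'p_m+wp_m')p_n\dx$. Since $\int(wp_mp_n)'\dx=0$, it is skew-symmetric, and by orthogonality
\begin{equation}\label{eq:D}
 \DD_{m,n}=\tfrac12\int w'p_mp_n\dx=-\tfrac12\int wp_mp_n'\dx,\qquad m<n.
\end{equation}

\subsection{Semi-separability}

The \emph{semi-separability rank} $\rho(\mathcal{A})$ of a matrix, also called its quasiseparable rank, is the supremum of the ranks of its submatrices lying strictly on one side of the diagonal. The matrix is \emph{semi-separable} if this number is finite. If $\mathcal{A}$ is symmetric or skew-symmetric then
\[
 \rho(\mathcal{A})=\sup_{N\geq1}\rank\HH_N(\mathcal{A}),\qquad\text{where}\quad
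 \HH_N(\mathcal{A})=(\mathcal{A}_{m,n})_{0\leq m<N\leq n}.
\]
We call $\HH_N(\mathcal{A})$ the $N$th \emph{corner}. A stronger property is to have $t$ pairs of \emph{generators},
\begin{equation}\label{eq:gen}
 \mathcal{A}_{m,n}=\sum_{i=1}^t\mathfrak{a}_m^{[i]}\mathfrak{b}_n^{[i]},\qquad m<n.
\end{equation}
Such structure allows products with vectors and the solution of linear systems at linear cost, even if a banded matrix is added (Vandebril, Van Barel \& Mastronardi 2008, Chen \& Olver 2026).

Iserles (2023) proved that $\DD$ is banded precisely when $\log w$ is a polynomial. He showed that the Laguerre weight is \emph{separable}, meaning that \eqref{eq:gen} holds for $\DD$ with $t=1$. He also showed that the ultraspherical weight is \emph{symmetrically separable}: for $m<n$, the entry $\DD_{m,n}$ is $\mathfrak{a}_m\mathfrak{b}_n$ when $m+n$ is odd and zero otherwise. He conjectured that no other weights have these properties. Subsequently, Iserles (2025) proved that $\rho(\DD)=2$ for the Jacobi weight and that ranks at most add under multiplication. He asked whether the rank counts the parameters of a family in the Askey scheme.

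Weights with rational $w'/w$ are called \emph{semiclassical}. It has long been known that they are characterised by structure relations, which express $\sigma p_n'$, for a fixed polynomial $\sigma$, through boundedly many of the $p_k$ (Bonan, Lubinsky \& Nevai 1987, Maroni 1991). Banded differentiation between two different semiclassical bases is exploited by Gutleb, Olver \& Slevinsky (2023), and a finite upper bound on $\rho(\DD)$ can be extracted from relations of this kind. Likewise, rational approximation is an established source of upper bounds on off-diagonal singular values of matrix functions (Kressner \& \v{S}u\v{s}njara 2017, Massei \& Robol 2017). Our concern is with exact ranks and with converses. The models are the theorem of Kronecker on Hankel matrices of finite rank and its quantitative form, due to Adamyan, Arov and Krein; see Peller (2003) for both.

\subsection{A plan of this paper}

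Write $f=w'/w$. If $f=\tau/\sigma$ almost everywhere in $\Omega$, with coprime real polynomials $\sigma$ and $\tau$, let $r=\max\{\deg\sigma,\deg\tau\}$ be its degree. Otherwise let $r=\infty$. Our main result, in Section~2, is that for every weight
\[
 \rank\HH_N(\DD)=\min\{N,r\},\qquad N\geq1.
\]
Neither determinacy of the moment problem nor completeness of the $\varphi_n$ is assumed. We also decide when generators exist, construct them, and prove the conjecture on separable weights.

In Section~3 we find the rank for the $k$th derivative, provided that $w$ is regular enough for $k$ integrations by parts. It can be smaller than the bound $kr$ suggested by the product rule. In Section~4 we consider positive $\mathrm{C}^1$ weights in $(-1,1)$ with integrable $w'^2/w$, and bound the singular values of the corners and the errors of rational approximation of $f$ in terms of each other. Section~5 treats the Askey scheme and, for weights with an exponential moment, several variables.

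\section{The rank of the differentiation matrix}

We first collect some elementary facts. Let $\Pol_N$ be the space of polynomials of degree less than $N$, with $\Pol_N=\{0\}$ for $N\leq0$. Call a function \emph{null} if all its moments converge absolutely and vanish. A polynomial multiple of a null function is null.

Since $w'=0$ almost everywhere outside $\Omega$, the identity $f=\tau/\sigma$ is equivalent to the Pearson equation $\sigma w'=\tau w$ almost everywhere in $\mathbb{R}$. In that case $w=C\exp\int f$ in each component of $\Omega$. Thus $f$ has no poles in $\Omega$, while every finite endpoint of a component is a pole, because $w$ tends to zero there. The degree $r$ is the number of poles of $f$ in the Riemann sphere, counted with multiplicity. We denote by $\ell$ the order of the pole at infinity, with $\ell=0$ if there is none, so that $\deg\sigma=r-\ell$.

\begin{lemma}\label{lem:null}
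Let $\sigma\neq0$ and $\tau$ be any polynomials such that $\sigma w'-\tau w$ is null. Then $\int\ee^{c|x|}w\dx<\infty$ for some $c>0$, and $\sigma w'=\tau w$ almost everywhere.
\end{lemma}

\begin{proof}
Let $\psi=\sigma'+\tau$, so that the null function is $v=(\sigma w)'-\psi w$. Let $\mu_n$ be the moments of $w$, and $\sigma_i,\psi_i$ the coefficients of $\sigma,\psi$. Integrating $\int x^nv\dx=0$ by parts gives
\[
 n\sum_i\sigma_i\mu_{n+i-1}+\sum_i\psi_i\mu_{n+i}=0,\qquad n\geq1.
\]
With $t=\max\{\deg\sigma-1,\deg\psi\}$, the highest moment here is $\mu_{n+t}$. Its coefficient $n\sigma_{t+1}+\psi_t$ is bounded away from zero for large $n$, because $\sigma_{t+1}$ and $\psi_t$ are not both zero. The other coefficients are $O(n)$. Hence $|\mu_n|\leq Cn\max_{i<n}|\mu_i|$ for large $n$, and therefore $|\mu_n|\leq C_1^{n+1}n!$ for all $n$. Summing the even moments, we obtain $\int\cosh(cx)w\dx<\infty$ for $0<c<1/C_1$.

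It follows that the Fourier transform $\hat v(\xi)=\ii\xi\,\widehat{\sigma w}(\xi)-\widehat{\psi w}(\xi)$ is analytic in a strip about the real axis. All its derivatives at the origin vanish, since $v$ is null. Thus $v=0$.
\end{proof}

\begin{theorem}\label{thm:main}
For every weight and every $N\geq1$,
\[
 \rank\HH_N(\DD)=\min\{N,r\}.
\]
In particular $\rho(\DD)=r$. The matrix $\DD$ is semi-separable if and only if $w'/w$ is rational, and this happens as soon as a single corner has linearly dependent rows.
\end{theorem}

\begin{proof}
Identify a row vector $(c_0,\ldots,c_{N-1})$ with $p=\sum c_mp_m\in\Pol_N$. By \eqref{eq:D}, it belongs to the left kernel of $\HH_N(\DD)$ if and only if $\int pw'p_n\dx=0$ for all $n\geq N$. This holds if and only if $pw'-qw$ is null for some $q\in\Pol_N$, the only candidate being $q=\sum_{n<N}p_n\int pw'p_n\dx$. By Lemma~\ref{lem:null}, the left kernel is therefore
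\begin{equation}\label{eq:ker}
 \{p\in\Pol_N:\ pw'=qw\text{ for some }q\in\Pol_N\}.
\end{equation}
If $r=\infty$, this space is trivial. Otherwise $pw'=qw$ means $p\tau=q\sigma$, that is, $p=\sigma v$ and $q=\tau v$ for a polynomial $v$. Both lie in $\Pol_N$ exactly when $v\in\Pol_{N-r}$, so the kernel has dimension $\max\{N-r,0\}$.
\end{proof}

For example, the generalised Hermite weight $|x|^\gamma\ee^{-x^2}$ and the Konoplev weight $|x|^\gamma(1-x^2)^\alpha$, with $\alpha,\gamma>0$, were shown in Iserles (2023) not to be separable. We now see that their ranks are 2 and 3 respectively.

Generators are obtained by polynomial division, a device used by Gao \& Iserles (2024) for linear divisors and Jacobi polynomials.

\begin{theorem}\label{thm:gen}
Let $r<\infty$, let $\sum_{i=1}^{r-\ell}\mathfrak{a}_m^{[i]}x^{i-1}$ be the remainder of $\tau p_m$ modulo $\sigma$, and let $\mathfrak{b}_n^{[i]}=\frac12\int x^{i-1}p_n\,(w/\sigma)\dx$. Then
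\[
 \DD_{m,n}=\sum_{i=1}^{r-\ell}\mathfrak{a}_m^{[i]}\mathfrak{b}_n^{[i]},\qquad n>m+\ell.
\]
For an arbitrary weight, $\DD$ has a representation \eqref{eq:gen} if and only if $r<\infty$ and $\ell=0$. The least possible $t$ is then $r$.
\end{theorem}

\begin{proof}
There are polynomials $A,B$ with $A\sigma+B\tau=1$. Hence $w/\sigma=Aw+Bw'$ and the integrals converge. The quotient of $\tau p_m$ by $\sigma$ has degree at most $m+\ell$, so it is orthogonal to $p_n$. The formula follows on substituting $w'=\tau w/\sigma$ in \eqref{eq:D}.

Conversely, \eqref{eq:gen} implies $r\leq t$ by Theorem~\ref{thm:main}. Choose $(c_0,\ldots,c_t)\neq0$ with $\sum_mc_m\mathfrak{a}_m^{[i]}=0$ for all $i$, and let $N-1$ be the exact degree of $p=\sum c_mp_m$. Then $p$ belongs to \eqref{eq:ker}. Thus $f=q/p$ with $\deg q\leq\deg p$, and $\ell=0$.
\end{proof}

If $f=c+\sum_i\alpha_i/(x-z_i)$, dividing by each $x-z_i$ separately yields
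\begin{equation}\label{eq:simple}
 \DD_{m,n}=\frac12\sum_i\alpha_ip_m(z_i)\int\frac{p_nw}{x-z_i}\dx,\qquad m<n.
\end{equation}
Let us apply this to the Jacobi weight $w_{\alpha,\beta}=(1-x)^\alpha(1+x)^\beta$. Here $p_n=\kappa_n\PP_n^{(\alpha,\beta)}$, where
\[
 \kappa_n^2=\frac{(2n+\alpha+\beta+1)\,n!\,\Gamma(n+\alpha+\beta+1)}{2^{\alpha+\beta+1}\Gamma(n+\alpha+1)\Gamma(n+\beta+1)}\asymp n,
\]
$\PP_n^{(\alpha,\beta)}(1)=(\alpha+1)_n/n!$ and $\PP_n^{(\alpha,\beta)}(-x)=(-1)^n\PP_n^{(\beta,\alpha)}(x)$. For $\beta>-1$ and an integer $1\leq i<\alpha+1$, the Rodrigues formula and $n$ integrations by parts give
\begin{equation}\label{eq:rod}
 \int_{-1}^1\frac{\PP_n^{(\alpha,\beta)}w_{\alpha,\beta}}{(1-x)^i}\dx
 =\frac{2^{\alpha+\beta-i+1}(i)_n\Gamma(\alpha-i+1)\Gamma(n+\beta+1)}{n!\,\Gamma(n+\alpha+\beta-i+2)}=O(n^{2i-\alpha-2}).
\end{equation}
For $\alpha,\beta>0$ and $m<n$, formula \eqref{eq:simple} thus becomes
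\begin{equation}\label{eq:jac}
\begin{split}
 \DD_{m,n}=\frac{2^{\alpha+\beta-1}\kappa_m\kappa_n}{m!\,\Gamma(n+\alpha+\beta+1)}
 \bigl[&(-1)^{m+n}\Gamma(m+\beta+1)\Gamma(n+\alpha+1)\\
 &-\Gamma(m+\alpha+1)\Gamma(n+\beta+1)\bigr],
\end{split}
\end{equation}
which recovers the rank-2 theorem of Iserles (2025).\footnote{Formula (2.11) of that paper has to be multiplied by $-\sqrt{m!\,n!}$; the factor $n!$ is absent from its $\kappa_n^2$. This does not affect the rank of $\DD$, but it matters for the existence of $\DD^2$.}

\begin{corollary}\label{cor:class}
Up to a constant factor and an affine change of variable, the following hold.
\begin{enumerate}
\item[(a)] $\rho(\DD)=1$ exactly for the Hermite weight and the Laguerre weights $x^\alpha\ee^{-x}$, $\alpha>0$.
\item[(b)] If $\Omega$ is bounded then $\rho(\DD)\geq2$, with equality exactly for $\ee^{cx}w_{\alpha,\beta}$, where $\alpha,\beta>0$ and $c\in\mathbb{R}$.
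\item[(c)] Every separable weight is a Laguerre weight, and every symmetrically separable weight is ultraspherical.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Let $r\leq1$. If $f$ is a polynomial then $\Omega=\mathbb{R}$, and integrability makes $w$ a Gaussian. Otherwise, after translation, $f=\alpha/x-\lambda$ and $w=C_\pm|x|^\alpha\ee^{-\lambda x}$ for $\pm x>0$. Finiteness of moments forces $\lambda\neq0$ and one of $C_\pm$ to vanish, while continuity forces $\alpha>0$. Both kinds of weight have $r=1$.

(b) The points $\inf\Omega$ and $\sup\Omega$ are poles of $f$. We have $r=2$ exactly when they are simple and there are no other poles, finite or infinite. Then $\Omega$ is an interval, and it remains to integrate $f$.

(c) A separable weight has $r\leq1$ and $\ell=0$ by Theorem~\ref{thm:gen}, so it is a Laguerre weight. For a symmetrically separable weight, $\DD_{m,n}=\frac12[1-(-1)^{m+n}]\mathfrak{a}_m\mathfrak{b}_n$ for $m<n$, so $r\leq2$ and $\ell=0$.

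We claim that a translate of such a weight is even. The monic orthogonal polynomials are $\pi_n=x^n-S_nx^{n-1}+\cdots$, where $S_n=b_0+\cdots+b_{n-1}$ and the $b_n$ are the diagonal coefficients of the three-term recurrence. Since $\DD_{n-2,n}=0$, the polynomial
\[
 \pi_n'-n\pi_{n-1}=[nS_{n-1}-(n-1)S_n]x^{n-2}+\cdots
\]
is orthogonal to $\pi_{n-2}$ by \eqref{eq:D}, so the displayed coefficient vanishes. Hence $S_n/n$ is constant, and so is $b_n$. After translation $b_n\equiv0$, and the odd moments vanish. By Lemma~\ref{lem:null}, $\hat w$ is analytic in a strip, so $w$ is even.

Now $f$ is odd and bounded at infinity, hence $O(1/x)$. In an unbounded component of $\Omega$ the weight would decay no faster than a power, which is impossible. Thus (b) applies, and evenness gives $c=0$ and $\alpha=\beta$.
\end{proof}

\section{Higher derivatives}

Let $u=\sqrt{w}$ and $k\geq1$. We say that $w$ is \emph{$k$-regular} if $\Omega$ is an interval, $u\in\mathrm{C}^k(\Omega)$, and the products $u^{(i)}u^{(j)}$ have finite absolute moments for $i+j\leq k$ and tend to zero at finite endpoints for $i+j<k$. The Galerkin matrix of the $k$th derivative,
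\[
 \DD^{[k]}_{m,n}=\int_\Omega\varphi_m^{(k)}\varphi_n\dx,
\]
is then well defined. Integration by parts shows that it is symmetric for even $k$ and skew-symmetric for odd $k$.

\begin{theorem}\label{thm:high}
Let $w$ be $k$-regular. If $r=\infty$ then $\rank\HH_N(\DD^{[k]})>N-k$ for every $N$, so $\DD^{[k]}$ is not semi-separable. If $r<\infty$ then
\begin{equation}\label{eq:high}
 \rho(\DD^{[k]})=kr-\sum_z\max\{k-\tfrac12|\alpha_z|,0\},
\end{equation}
where the sum is over the simple poles $z\in\mathbb{C}$ of $f$ whose residue $\alpha_z$ is an even integer.
\end{theorem}

\begin{proof}
As in Theorem~\ref{thm:main}, the left kernel of the $N$th corner consists of those $p\in\Pol_N$ for which $u(up)^{(k)}-qw$ is null for some $q\in\Pol_N$. Suppose that it contains linearly independent $v_1,\ldots,v_k$, with corresponding $q_1,\ldots,q_k$. By the Leibniz rule the functions
\[
 \sum_{j=1}^k v_i^{(k-j)}\binom{k}{j}uu^{(j)}-\bigl(q_i-v_i^{(k)}\bigr)w,\qquad i=1,\ldots,k,
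\]
are null. The determinant $W$ of the polynomial matrix $(v_i^{(k-j)})_{i,j=1}^k$ is, up to sign, the Wronskian of the $v_i$, so $W\neq0$. Multiplying by the adjugate matrix, we find that $kWuu'-Qw$ is null for some polynomial $Q$. Since $2uu'=w'$, Lemma~\ref{lem:null} gives $r<\infty$. This proves the first assertion.

Now let $r<\infty$. Then $u(up)^{(k)}=wT^kp$, where $T=\mathrm{d}/\mathrm{d}x+f/2$ acts on rational functions. If $A,B$ are real polynomials and $wA/B$ is null, integration against $AB$ shows that $A=0$. The kernel is therefore $\{p\in\Pol_N:T^kp\in\Pol_N\}$. We may compute its dimension over $\mathbb{C}$, and do so by counting the conditions imposed at each pole of $f$.

\emph{At infinity.} If $\ell\geq1$, then $T$ raises the order of growth of any nonzero rational function by exactly $\ell$. If $\ell=0$, it does not raise that order. In both cases $p\in\Pol_N$ satisfies $T^kp=O(x^{N-1})$ exactly when $p\in\Pol_{N-k\ell}$.

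\emph{At a finite pole of order $\nu\geq2$.} Here $T$ lowers the order of any nonzero meromorphic germ by exactly $\nu$. Thus $T^kp$ is regular if and only if $p$ vanishes to order at least $k\nu$, which amounts to $k\nu$ conditions.

\emph{At a simple pole $z$ with residue $2\lambda$.} Locally $f/2=\lambda/(x-z)+h'/h$, where $h$ is analytic and $h(z)\neq0$. If $hp=\sum_{i\geq0}c_i(x-z)^i$, then
\[
 hT^kp=\sum_{i\geq0}c_i(\lambda+i)(\lambda+i-1)\cdots(\lambda+i-k+1)(x-z)^{i-k}.
\]
Regularity means that $c_i=0$ for those $i\in\{0,\ldots,k-1\}$ with $\lambda+i\notin\{0,\ldots,k-1\}$. These are independent conditions on the first $k$ Taylor coefficients of $p$. Their number is $\min\{k,|\lambda|\}$ if $\lambda\in\mathbb{Z}$, and $k$ otherwise.

The right-hand side of \eqref{eq:high} is $k\ell$ plus the number of conditions at finite poles, so it bounds the rank of every corner. For $N\geq kr$, Hermite interpolation in $\Pol_{N-k\ell}$ allows us to prescribe all the $k(r-\ell)$ Taylor coefficients involved. The conditions are then independent and the bound is attained.
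\end{proof}

Because $\DD$ is an unbounded infinite matrix, the identification of $\DD^{[k]}$ with a power of $\DD$ needs justification. We provide it for the Jacobi weight, where the product rule of Iserles (2025) gives the bound $2k$.

\begin{corollary}\label{cor:pow}
Let $w=w_{\alpha,\beta}$ with $\alpha,\beta>k-1$. Then the series defining the entries of $\DD^k=\DD^{k-1}\DD$ converge, $\DD^k=\DD^{[k]}$, and
\[
 \rho(\DD^k)=\nu_k(\alpha)+\nu_k(\beta),\qquad
 \nu_k(\gamma)=\begin{cases}\min\{k,\gamma/2\},&\gamma\text{ an even integer},\\ k,&\text{otherwise}.\end{cases}
\]
If $0<\min\{\alpha,\beta\}\leq1$, the series for $(\DD^2)_{0,0}$ diverges.
\end{corollary}

\begin{proof}
The weight is $k$-regular. By Theorem~\ref{thm:high} and induction, it suffices to prove that $\DD^{[k-1]}\DD=\DD^{[k]}$ for $k\geq2$. Let $R_1=T^{k-1}p_m$ and $R_2=Tp_n$, and let $\mathcal{S}_N$ truncate a Jacobi expansion to $N$ terms. Since $\DD^{[k]}_{m,n}=-\int R_1R_2w\dx$,
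\[
 \sum_{i<N}\DD^{[k-1]}_{m,i}\DD_{i,n}-\DD^{[k]}_{m,n}=\int R_1(R_2-\mathcal{S}_NR_2)w\dx.
\]
We must show that this tends to zero. By partial fractions and symmetry we may replace $R_2$ by $1/(1-x)$. Then $(1-x)(R_2-\mathcal{S}_NR_2)$ is a polynomial of degree at most $N$, equal to 1 at $x=1$ and orthogonal to $\Pol_N$ with respect to $w_{\alpha-1,\beta}$. The integral consequently equals
\[
 \frac{1}{\PP_N^{(\alpha-1,\beta)}(1)}\int_{-1}^1R_1\PP_N^{(\alpha-1,\beta)}w_{\alpha-1,\beta}\dx,
 \qquad \PP_N^{(\alpha-1,\beta)}(1)\asymp N^{\alpha-1}.
\]
The polynomial part of $R_1$ contributes nothing for large $N$. By \eqref{eq:rod}, its partial fractions $(1-x)^{-i}$ and $(1+x)^{-i}$ contribute $O(N^{2i-2\alpha})$ and $O(N^{2i-\alpha-\beta-1})$ respectively. Both tend to zero, because $i\leq k-1<\min\{\alpha,\beta\}$.

For the last assertion, $(\DD^2)_{0,0}=-\sum_n\DD_{0,n}^2$, and \eqref{eq:jac} gives $|\DD_{0,n}|\asymp n^{1/2}(n^{-\alpha}+n^{-\beta})$ for odd $n$.
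\end{proof}

Thus $\DD^2$ exists exactly for $\alpha,\beta>1$, in agreement with Iserles (2023). Its rank is 4 unless $\alpha$ or $\beta$ equals 2. It is 3 for $(\alpha,\beta)=(4,2)$ and 2 for $\alpha=\beta=2$. This amends the statement in Iserles (2025) that $\DD^2$ exists and has rank 4 for all $\alpha,\beta>0$. The savings occur at even parameters, which are the ones preferred in practice because they make the $\varphi_n$ analytic.

\section{Approximate semi-separability}

In computation it is enough for the corners to be close to matrices of low rank. We show next that Theorem~\ref{thm:main} has a counterpart in this setting. In this section we assume that
\begin{equation}\label{eq:ass}
 \Omega=(-1,1),\qquad w\in\mathrm{C}^1(-1,1),\qquad \int_{-1}^1\frac{w'^2}{w}\dx<\infty.
\end{equation}
The last condition places the rows of $\DD$ in $\ell_2$. We number singular values from zero, so that $s_j(A)$ is the distance in operator norm from $A$ to the operators of rank at most $j$. Let
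\[
 \varepsilon_j=\sup_{N\geq1}s_j(\HH_N(\DD)),\qquad
 E_j=\inf_{\deg R\leq j}\ \sup_{-1<x<1}|f(x)-R(x)|,
\]
where $R$ ranges over real rational functions. Either quantity may be infinite. The function $f$ is always unbounded, so $R$ is allowed to have poles at $\pm1$.

We use two known results.
\begin{itemize}
\item Rakhmanov (1983): if $w>0$ almost everywhere in $[-1,1]$ and vanishes elsewhere, the coefficients in $xp_n=a_{n+1}p_{n+1}+b_np_n+a_np_{n-1}$ satisfy $a_n\to\frac12$ and $b_n\to0$.
\item The Adamyan--Arov--Krein theorem (Peller 2003, Section~4.1): for a compact Hankel matrix $\GG$ there is a unique Hankel matrix $\GG_j$ of rank at most $j$ with $\|\GG-\GG_j\|=s_j(\GG)$. By uniqueness, $\GG_j$ is real when $\GG$ is.
\end{itemize}

We pass to the unit circle $\mathbb{T}$ by letting $N\to\infty$, a step familiar from the study of orthogonal polynomial ensembles (Breuer \& Duits 2017). Let $\zeta=\ee^{\ii\theta}$, and let $P_+$ and $P_-$ be the orthogonal projections of $\mathrm{L}_2(\mathbb{T})$ onto the Hardy space $\mathrm{H}^2$ and its complement. Put $F(\zeta)=f(\cos\theta)$ and
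\[
 B(g,h)=\langle P_-g,Fh\rangle-\langle Fg,P_-h\rangle,\qquad
 g,h\in\mathcal{X}=\{g\in\mathrm{L}_2(\mathbb{T}):Fg\in\mathrm{L}_2(\mathbb{T})\}.
\]

\begin{lemma}\label{lem:circle}
Assume \eqref{eq:ass} and $\varepsilon_j<\infty$. Every subspace $X\subset\mathcal{X}$ of dimension $2j+1$ contains a unit vector $g$ such that $|B(g,h)|\leq2\varepsilon_j\|h\|$ for all $h\in\mathcal{X}$.
\end{lemma}

\begin{proof}
The $\varphi_n$ form a basis of $\mathrm{L}_2(-1,1)$. Let $\Pi_N$ be the orthogonal projection onto the first $N$ of them, and let $K_N=(I-\Pi_N)f\Pi_N$. By \eqref{eq:D}, $K_N$ has the singular values of $2\HH_N(\DD)$. The operator $K_N-K_N^*$ has the same singular values, each taken twice. Its norm is therefore at most $2\varepsilon_j$ on a subspace $Y_N$ of codimension at most $2j$. Moreover, whenever $v,y,fv,fy\in\mathrm{L}_2(-1,1)$,
\begin{equation}\label{eq:comm}
 \langle(K_N-K_N^*)v,y\rangle=\langle\Pi_Nv,fy\rangle-\langle fv,\Pi_Ny\rangle.
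\end{equation}

Define contractions $U_N:\mathrm{L}_2(\mathbb{T})\to\mathrm{L}_2(-1,1)$ by $U_N\zeta^k=\varphi_{N+k}$, where $\varphi_n=0$ for $n<0$. Then $\Pi_NU_N=U_NP_-$ and $\langle U_Ng,U_Nh\rangle\to\langle g,h\rangle$. For $\chi\in\mathrm{C}[-1,1]$ and $\tilde\chi(\zeta)=\chi(\cos\theta)$ we also have
\begin{equation}\label{eq:inter}
 \|\chi U_Ng-U_N(\tilde\chi g)\|\to0,\qquad g\in\mathrm{L}_2(\mathbb{T}).
\end{equation}
For $\chi=x$ and $g=\zeta^k$ this is Rakhmanov's theorem. It extends to all $g$ by density, to polynomial $\chi$ by induction, and to continuous $\chi$ by uniform approximation.

Fix a continuous $\chi$ with compact support in $(-1,1)$ and $0\leq\chi\leq1$. By counting dimensions, there are unit vectors $g_N\in X$ with $\chi U_Ng_N\in Y_N$. A subsequence converges to a unit vector $g_\chi\in X$. Take $v=\chi U_Ng_N$ and $y=\chi U_Nh$ in \eqref{eq:comm}, and apply \eqref{eq:inter} to both $\chi$ and $f\chi$. In the limit,
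\[
 |B(\tilde\chi g_\chi,\tilde\chi h)|\leq2\varepsilon_j\|h\|,\qquad h\in\mathcal{X}.
\]
Finally, let $\chi$ increase to 1 along a sequence for which $g_\chi$ converges in the finite-dimensional space $X$, and use dominated convergence.
\end{proof}

\begin{theorem}\label{thm:approx}
Assume \eqref{eq:ass}. There is an integer $J\geq0$, depending only on $w$, such that
\begin{equation}\label{eq:two}
 2\varepsilon_j\leq E_j\qquad\text{and}\qquad
 E_{j+J}\leq16j\varepsilon_j+8\sum_{i\geq j}\varepsilon_i,\qquad j\geq1.
\end{equation}
\end{theorem}

\begin{proof}
Let $R$ have degree at most $j$. The polynomials $p\in\Pol_N$ with $Rp\in\Pol_N$ form a subspace of codimension at most $j$. For such $p$ we have $K_N(\sqrt{w}\,p)=(I-\Pi_N)(f-R)\sqrt{w}\,p$. This proves the first inequality.

For the second we may assume that $\sum_{i\geq j}\varepsilon_i<\infty$. We shall bound the growth of $F$, damp $F$ to a bounded symbol, approximate that symbol, and then remove the damping.

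\emph{Step 1: the growth of $F$.} Apply Lemma~\ref{lem:circle}, with the least index $i$ for which $\varepsilon_i<\infty$, to a space of functions supported in the arc $\Delta=\{\pi/3\leq\theta\leq2\pi/3\}$. We obtain $g\neq0$, supported in $\Delta$, such that $|\langle P_-g,Fh\rangle|\leq C\|h\|$ for all $h\in\mathcal{X}$. Hence $FP_-g\in\mathrm{L}_2(\mathbb{T})$. Off $\Delta$, the function $P_-g$ is a Cauchy integral, analytic in the connected set $\mathbb{C}\setminus\Delta$. It is not identically zero there, since otherwise $g$ would be a nonzero $\mathrm{H}^2$ function vanishing on an arc. Any zeros that it has at $\pm1$ are thus of finite order. As $F$ is continuous elsewhere, there is an integer $M\geq0$, independent of $j$, such that
\[
 \Lambda F\in\mathrm{L}_2(\mathbb{T}),\qquad\text{where}\quad\Lambda=(1-\zeta^2)^M.
\]

\emph{Step 2: damping.} By Step~1, $\log(1+|F|)$ is integrable. For $\delta>0$ let $\omega=\omega_\delta$ be the outer function with modulus $(1+\delta|F|)^{-1}$ and $\omega(0)>0$. Its Taylor coefficients are real, because $F$ is even in $\theta$. As $\delta\to0$ we have $\omega(0)\to1$, and so $\|\omega-1\|^2\leq2-2\omega(0)\to0$.

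The function $\omega^2F$ is bounded, and the Hankel operator $\GG=P_-\omega^2FP_+$ has a real matrix. The map $Vg=\omega P_+g+\bar\omega P_-g$ is an injective contraction of $\mathrm{L}_2(\mathbb{T})$, with range in $\mathcal{X}$, which commutes with $P_\pm$. Substitution gives
\[
 B(Vg,Vh)=\langle(\GG^*-\GG)g,h\rangle.
\]
By Lemma~\ref{lem:circle}, for $i\geq j$ every subspace of $\mathrm{L}_2(\mathbb{T})$ of dimension $2i+1$ contains $g\neq0$ with $\|(\GG^*-\GG)g\|\leq2\varepsilon_i\|g\|$. By the max--min principle,
\[
 s_i(\GG)=s_{2i}(\GG^*-\GG)\leq2\varepsilon_i,\qquad i\geq j.
\]
In particular, $\GG$ is compact.

\emph{Step 3: approximation.} We use a simple form of the tail estimates of Glover (1984). Let $\GG_j$ be the Adamyan--Arov--Krein approximant. Every singular value of $\GG-\GG_j$ is at most $s_j(\GG)$, and $s_{i+j}(\GG-\GG_j)\leq s_i(\GG)$. The trace norm of $\GG-\GG_j$ is therefore at most
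\[
 \eta=4j\varepsilon_j+2\sum_{i\geq j}\varepsilon_i.
\]
Write its matrix as $(c_{m+n+1})_{m,n\geq0}$. Each $c_k$ occurs on the main diagonal or on the first superdiagonal, and the absolute sum along either is at most the trace norm. Hence $e_\delta=\sum_{k\geq1}c_k\zeta^{-k}$ satisfies $\|e_\delta\|_\infty\leq2\eta$. The real matrix $\GG_j$ has symbol $\omega_\delta^2F-e_\delta$, and its first $j+1$ columns are linearly dependent. This means that there is a real polynomial $q_\delta$, of degree at most $j$ and unit norm, with
\[
 q_\delta(\omega_\delta^2F-e_\delta)\in\mathrm{H}^2.
\]

\emph{Step 4: the limit.} Multiply the last relation by $\Lambda$. Let $\delta\to0$ along a sequence for which $q_\delta\to q\neq0$ and $e_\delta\to e$ weak-$*$ in $\mathrm{L}_\infty$. Since $\omega_\delta\to1$ boundedly and in measure, $\omega_\delta^2\Lambda F\to\Lambda F$ in $\mathrm{L}_2$. Thus $S(F-e)\in\mathrm{H}^2$, where $S=q\Lambda$ is a nonzero real polynomial of degree at most $d=j+2M$.

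The function $e$ has real Fourier coefficients, $\|e\|_\infty\leq2\eta$ and $\bar e\in\mathrm{H}^2$. Consequently $G=F-e-\bar e$ is real and even, and $SG\in\mathrm{H}^2$. The $\mathrm{L}_2$ function $|S|^2G$ has no frequencies below $-d$ and, being real, none above $d$. Both $|S|^2G$ and $|S|^2$ are even, so they are polynomials in $\cos\theta$ of degree at most $d$. Therefore $G=R(\cos\theta)$ for a real rational function $R$ with $\deg R\leq d$, and $|f-R|\leq4\eta$ in $(-1,1)$. This is \eqref{eq:two} with $J=2M$.
\end{proof}

It follows from \eqref{eq:two} that, under \eqref{eq:ass}, for any $c>0$ and $0<\gamma\leq1$,
\[
 \varepsilon_j\leq\ee^{-(c+o(1))j^\gamma}\qquad\Longleftrightarrow\qquad E_j\leq\ee^{-(c+o(1))j^\gamma},
\]
with the same constant $c$ on both sides. For an example, let $w=\ee^{x|x|/2}w_{\alpha,\beta}$ with $\alpha,\beta>1$, so that $f$ is $|x|$ plus a rational function of degree 2. Stahl (1993) proved that the error of best rational approximation of degree $j$ to $|x|$ in $[-1,1]$ is asymptotic to $8\ee^{-\pi\sqrt{j}}$. Hence $\log E_j\sim-\pi\sqrt{j}$. By \eqref{eq:two} and monotonicity, $E_{j+J}\leq40j\varepsilon_j+4\sum_{i\geq4j}E_i$, and the last sum is negligible. We conclude that $\log\varepsilon_j\sim-\pi\sqrt{j}$. Although every corner has full rank, the least rank that approximates all corners to accuracy $\epsilon$ is asymptotic to $\pi^{-2}\log^2(1/\epsilon)$.

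\section{Reflections on the Askey scheme and on several variables}

We can now answer the question about the Askey scheme. The rank counts the poles of $w'/w$. For the Hermite, Laguerre and Jacobi weights each parameter is the residue at one finite pole, which explains the agreement with the number of parameters. The pole at infinity of the Hermite weight accounts for its tridiagonal matrix.

The agreement goes no further. Consider the other four infinite families of the scheme that have a weight function, in the usual parameter ranges without point masses (Koekoek, Lesky \& Swarttouw 2010). The Meixner--Pollaczek and continuous Hahn weights are, up to an exponential factor, products of Gamma functions. They have infinitely many complex poles, so $r=\infty$. The continuous dual Hahn and Wilson weights, written in the variable in which the $p_n$ are polynomials of degree $n$, decay like a power times $\ee^{-c\sqrt{x}}$. They have no exponential moment, so $r=\infty$ by Lemma~\ref{lem:null}. In all four cases every corner of $\DD$ has full rank.

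The proof of Theorem~\ref{thm:main} also applies to the partial differentiation matrices of Gao \& Iserles (2024). Let $w\in\mathrm{W}^{1,1}(\mathbb{R}^d)$ be nonnegative and nonzero. Assume that $\nabla w$ has finite absolute moments and that $\int\ee^{c|x|}w\dx<\infty$ for some $c>0$. Take orthonormal polynomials graded by total degree, let $\DD_i$ be the matrix of $\partial_i$ in the corresponding W-functions, and let its $N$th corner have the rows of degree $<N$ and the columns of degree $\geq N$. If $\partial_iw/w=\tau/\sigma$ in lowest terms, let $r_i$ be the larger of the two total degrees, and otherwise let $r_i=\infty$. Then
\begin{equation}\label{eq:multi}
 \rank\HH_N(\DD_i)=\dim\Pol_N-\dim\Pol_{N-r_i},
\end{equation}
where $\Pol_N$ now consists of the polynomials in $d$ variables of total degree less than $N$.

Indeed, the exponential moment makes the Fourier transform of
\[
 p\,\partial_iw-qw=\partial_i(pw)-(\partial_ip+q)w
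\]
real-analytic, so this function vanishes if it is null. The left kernel is thus given by \eqref{eq:ker}, with $\partial_iw$ in place of $w'$. It is trivial if $r_i=\infty$, and otherwise equals $\sigma\Pol_{N-r_i}$ by unique factorisation. This proves \eqref{eq:multi}.

For the weight $x^\alpha y^\beta(1-x-y)^\gamma$ in the triangle, with $\alpha,\beta,\gamma>0$, we have $r_1=r_2=2$. The corner with $N(N+1)/2$ rows therefore has rank exactly $2N-1$. More generally, \eqref{eq:multi} shows that for $d\geq2$ and finite $r_i$ the rank grows like $r_iN^{d-1}/(d-1)!$. In this ordering the corners are compressible, but their ranks are unbounded, so a solver of linear cost in several variables will have to use further structure.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\item Bonan, S., Lubinsky, D.~S. \& Nevai, P. (1987), `Orthogonal polynomials and their derivatives, II', \emph{SIAM J. Math. Anal.} \textbf{18}, 1163--1176.
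\item Breuer, J. \& Duits, M. (2017), `Central limit theorems for biorthogonal ensembles and asymptotics of recurrence coefficients', \emph{J. Amer. Math. Soc.} \textbf{30}, 27--66.
\item Chen, T. \& Olver, S. (2026), `The QR factorization of a banded-plus-semiseparable matrix is computable in linear complexity with Householder reflections', arXiv:2606.13225.
\item Gao, J. \& Iserles, A. (2024), `Spectral methods on a triangle and W-systems', arXiv:2408.01132.
\item Glover, K. (1984), `All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds', \emph{Internat. J. Control} \textbf{39}, 1115--1193.
\item Gutleb, T.~S., Olver, S. \& Slevinsky, R.~M. (2023), `Polynomial and rational measure modifications of orthogonal polynomials via infinite-dimensional banded matrix factorizations', arXiv:2302.08448.
\item Iserles, A. (2023), `Orthogonal systems for time-dependent spectral methods', arXiv:2302.04217.
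\item Iserles, A. (2025), `On semi-separability and differentiation matrices', arXiv:2512.07365.
\item Koekoek, R., Lesky, P.~A. \& Swarttouw, R.~F. (2010), \emph{Hypergeometric Orthogonal Polynomials and Their $q$-Analogues}, Springer.
\item Kressner, D. \& \v{S}u\v{s}njara, A. (2017), `Fast computation of spectral projectors of banded matrices', \emph{SIAM J. Matrix Anal. Appl.} \textbf{38}; arXiv:1608.01164.
\item Maroni, P. (1991), `Une th\'eorie alg\'ebrique des polyn\^omes orthogonaux. Application aux polyn\^omes orthogonaux semi-classiques', in \emph{Orthogonal Polynomials and Their Applications}, Baltzer, 95--130.
\item Massei, S. \& Robol, L. (2017), `Decay bounds for the numerical quasiseparable preservation in matrix functions', \emph{Linear Algebra Appl.} \textbf{516}; arXiv:1608.01576.
\item Peller, V.~V. (2003), \emph{Hankel Operators and Their Applications}, Springer.
\item Rakhmanov, E.~A. (1983), `On the asymptotics of the ratio of orthogonal polynomials. II', \emph{Math. USSR-Sb.} \textbf{46}, 105--117.
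\item Stahl, H. (1993), `Best uniform rational approximation of $|x|$ on $[-1,1]$', \emph{Russian Acad. Sci. Sb. Math.} \textbf{76}, 461--487.
\item Vandebril, R., Van Barel, M. \& Mastronardi, N. (2008), \emph{Matrix Computations and Semiseparable Matrices}, Vol.~I, Johns Hopkins University Press.
\end{list}

\end{document}
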